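# Two Checkpoints Suffice: The Optimal Forgetting Factor in Contrastive Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive continual learner fits each new task with a contrastive loss and reaches earlier tasks through a distillation loss. The guarantee of Wen et al. (2024) for this framework multiplies training losses by factors exponential in the number $T$ of tasks. We determine the smallest error amplification that any learner can achieve. Let the encoders form an arbitrary finite class $\mathcal F$, so that a checkpoint occupies $H=\log_2|\mathcal F|$ bits, and suppose that some encoder meets given error tolerances on all tasks. For the total test loss, the memory of two checkpoints suffices to meet the tolerances up to a constant factor, independent of $T$ and $\mathcal F$. For the worst task, the optimal factor with $m\ge2$ checkpoints is

$$\Theta\Big(\big(1+\log_m\min\{H,\ \log_2(2+T/H)\}\big)^2\Big).$$

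For constant $m$ and $H^2\le T\le|\mathcal F|$, this is $\Theta((\log\log T)^2)$. The lower bound holds for all randomized learners, even those that know the current task exactly and have unlimited unlabeled data from past tasks. The results concern memory and accuracy, and place no limit on computation.

## 1 Introduction

A continual learner receives tasks one at a time and must end with a model that is good on all of them. Its memory is limited, so each update risks destroying something that it cannot learn again.

Contrastive continual learning (Cha et al., 2021) addresses this with two losses. A contrastive loss fits the representation to the current task. A distillation loss compares the similarities that two encoders assign to the same inputs. This comparison uses no labels, so it lets a learner refer to old tasks after their supervision is gone.

Wen et al. (2024) gave performance guarantees for this framework. With one negative sample, they bound the final test loss by a combination of training losses in which task $t$ has weight at least $\alpha^{T-t}$, where $\alpha\approx1.76$. Exponential weights also appear in the analysis of distillation for nonlinear regression by Peng et al. (2026). Both analyses pass from each model to its successor and lose a constant factor each time. They leave a basic question open: *how much amplification of error is unavoidable for a learner that can distill on old tasks but can remember only a few models?*

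We answer this question up to constants, for every memory budget of at least two checkpoints. Our learner maintains a distribution over encoders and changes it by asking each task's teacher binary questions. The distillation losses determine the questions, so only the answers need storage. The questions are chosen so that the cost of storing an answer is proportional to the progress it makes toward a good encoder. Total progress is at most about $H$ bits, however long the stream is.

The paper has three main results. (1) With two checkpoints, the total excess test loss is within a constant factor of the sum of the per-task tolerances, for every finite encoder class. (2) For the worst task, the optimal factor grows doubly logarithmically in $T$. We prove matching bounds in $T$, $H$ and $m$, and the lower bound covers every way of using the memory. (3) The upper bounds carry over to finite samples and unlabeled replay pools, and a deterministic learner handles streams of unknown length.

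## 2 Related Work

**Continual learning.** Knoblauch et al. (2020) relate optimal continual learning to perfect memory. Chen et al. (2022) prove that a one-pass PAC learner with no access to past tasks needs memory linear in $T$. Xu (2027) separates the memory needed to protect each old task from the memory needed to protect their average, for constrained updates in linear regression. In our model, label-free access to past tasks remains available.

**Contrastive learning and distillation.** We use the latent-class model of Arora et al. (2019) and the two losses of Wen et al. (2024), which abstract the method of Cha et al. (2021). The closest guarantees are Theorem 1 of Wen et al. and Theorem 2 of Peng et al. (2026). The latter controls a weighted error whose weights decay exponentially with the age of a task. These results concern specific training rules, and that of Wen et al. needs no tolerances. We optimize over all rules.

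**Nearest neighbor search.** The shell step of our algorithm and Lemma 5 adapt the separators that Indyk (2001, 2002) used for near neighbor search in $\ell_\infty$ and in product metrics. Our hash functions come from Datar et al. (2004), and the reweighting follows the weighted majority method of Littlestone and Warmuth (1994). Andoni et al. (2008) used a distribution with doubly exponential tails to show that Indyk's bound is optimal for decision trees; see also Kapralov and Panigrahy (2012). We borrow that shape of distribution. Their bounds do not cover our learners, which may overwrite their entire memory after every task.

**Learning with bounded memory.** Our lower bound uses the idea of truncating computation paths on which one hypothesis becomes too likely (Raz, 2017; Garg et al., 2018). In those works, past inputs are lost unless they are stored. Here they remain public. We handle this by following two runs of the learner and applying a hypercontractive inequality to their joint law.

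## 3 Problem Setup

There are $T$ tasks $\mathcal D_1,\dots,\mathcal D_T$. Task $t$ has a class distribution $\mu_t$, and class $c$ has an input distribution $\mathcal D_c$. Draw $c^+,c^-\sim\mu_t$ independently, and then draw $x,x^+\sim\mathcal D_{c^+}$ and $x^-\sim\mathcal D_{c^-}$ independently. Let $P_t$ be the law of $(x,x^+,x^-)$.

An encoder maps inputs to unit vectors. We fix a class $\mathcal F$ of $N\ge2$ encoders and write $H=\log_2N$. An example is the set of networks of a given architecture with finite-precision weights. Logarithms without a base are natural, and $C$ denotes an absolute constant that may change between occurrences.

**Contrastive loss.** Fix a temperature $\tau\in(0,1]$; the analysis of Wen et al. has $\tau=1$. With $\sigma(v)=1/(1+e^{-v})$, set

$$q_f(x,x^+,x^-)=\sigma\big(f(x)^\top(f(x^+)-f(x^-))/\tau\big),\qquad L_{\rm con}(f;\mathcal D_t)=\mathbb E_{P_t}[-\log q_f].$$

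The Bayes loss $L_t^*$ is the infimum of $\mathbb E_{P_t}[-\log q]$ over measurable $q\ge0$ satisfying $q(x,y,z)+q(x,z,y)=1$. The excess loss and the test loss are

$$\mathcal E_t(f)=L_{\rm con}(f;\mathcal D_t)-L_t^*,\qquad L_{\rm test}(f)=\sum_{t=1}^TL_{\rm con}(f;\mathcal D_t).$$

**Distillation loss.** For a teacher $g$ and a student $f$, let

$$L_{\rm dis}(f;g,\mathcal D_t)=\mathbb E_{P_t}\big[-q_g\log q_f-(1-q_g)\log(1-q_f)\big].$$

We call $K_t(g,f)=L_{\rm dis}(f;g,\mathcal D_t)-L_{\rm dis}(g;g,\mathcal D_t)$ the *distillation table* of task $t$.

**Learners.** A *learner with $m$ checkpoints* carries one of at most $N^m$ states from each task to the next. This is the memory that $m$ encoders would occupy, and it may be used in any way.

During task $t$ the learner sees $\mathcal D_t$. From then on, it may evaluate $L_{\rm dis}(f;g,\mathcal D_t)$ for any $f,g\in\mathcal F$ and inspect the marginal law of the inputs of $\mathcal D_t$. It also has a read-only random tape that is independent of the tasks. Its output $f_T$ is computed from the final state, the tape and this label-free information. Computation within a task is unrestricted.

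For instance, minimizing $L_{\rm con}(f;\mathcal D_t)+\lambda_t\sum_{j<t}k_{tj}L_{\rm dis}(f;f_{t-1},\mathcal D_j)$ with prescribed coefficients defines a learner with one checkpoint. This is the form of the objective used in the proofs of Wen et al.

**Tolerances.** The learner is given $\varepsilon_1,\dots,\varepsilon_T>0$. A task sequence is *compatible* if some $f^*\in\mathcal F$ has $\mathcal E_t(f^*)\le\varepsilon_t$ for all $t$. Every sequence is compatible with a common tolerance $\varepsilon\ge\min_{f\in\mathcal F}\max_t\mathcal E_t(f)$, so joint training is a special case of this benchmark. The *forgetting factor* is the ratio of the final excess loss to the tolerance, either in total or on the worst task.

## 4 Theoretical Analysis

We first relate both losses to squared distances in one Hilbert space. Put $\kappa=2+\log(1+e^{2/\tau})$, which is about $4.13$ for $\tau=1$.

**Lemma 1.** *For each $t$ there are points $(\phi_t(f))_{f\in\mathcal F}$ and $\phi_t^*$ in a Hilbert space such that $d_t(f,g)=\|\phi_t(f)-\phi_t(g)\|$ and $e_t(f)=\|\phi_t(f)-\phi_t^*\|$ satisfy*

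$$e_t(f)^2\le\mathcal E_t(f)\le\kappa\, e_t(f)^2,\qquad d_t(f,g)^2\le K_t(g,f)\le\kappa\, d_t(f,g)^2 .$$

Thus distillation reveals the geometry of $\mathcal F$ on every old task. The learner needs to remember only where the good encoders lie in that geometry. The main theorem determines how accurately it can do so.

**Theorem 1.** *Let $m\ge2$ and*

$$\Lambda=1+\log_m\min\{H,\ \log_2(2+T/H)\}.$$

*(1) Upper bound. For every $\mathcal F$ and all tolerances, there is a learner with $m$ checkpoints that, on every compatible sequence and with probability at least $1-3N^{-1/24}$, outputs $f_T\in\mathcal F$ satisfying both*

$$L_{\rm test}(f_T)-\sum_{t=1}^TL_t^*\ \le\ C\kappa^3\sum_{t=1}^T\varepsilon_t$$

*and*

$$\mathcal E_t(f_T)\le C\kappa^3\Lambda^2\varepsilon_t\quad\text{for all }t\le T.$$

*(2) Lower bound. There is an absolute constant $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$ and $0<\varepsilon\le1/(4\Lambda^2)$, there are a class of $N$ encoders into $\mathbb R^2$ and a distribution over sequences of $T$ two-class tasks, all compatible with tolerance $\varepsilon$, on which every learner with $m$ checkpoints has*

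$$\max_{t\le T}\mathcal E_t(f_T)\ \ge\ \Lambda^2\varepsilon/1000$$

*with probability at least $0.9$. This holds even if $f_T$ may lie outside $\mathcal F$.*

All proofs are in the appendix. At any fixed temperature, the theorem gives an optimal forgetting factor of $\Theta(1)$ for the total loss and $\Theta(\Lambda^2)$ for the worst task.

The learner in part (1) uses the labels of task $t$ only to train a teacher $g_t\in\mathcal F$ with $\mathcal E_t(g_t)\le\varepsilon_t$. A minimizer of $L_{\rm con}(\cdot;\mathcal D_t)$ over $\mathcal F$ always qualifies. All tasks enter the bound with the same weight. Wen et al. interpret their larger weights on early tasks as support for pre-training; on compatible sequences, the framework itself forces no such asymmetry.

Exact population losses are not needed for the upper bound.

**Corollary 1.** *Suppose that the sequence is compatible with a common tolerance $\varepsilon$, and that every class has probability at least $\mu_0$ within its task. During task $t$, let the learner see only $n$ independent triples from $P_t$. Replace its label-free access by a fixed read-only pool of $3n$ independent unlabeled inputs from each task seen so far. Put $\varepsilon'=\varepsilon+(H+\log T)/n$. With $m\ge2$ checkpoints and probability at least $1-5N^{-1/24}$, it can achieve*

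$$\frac1T\sum_{t=1}^T\mathcal E_t(f_T)\le C'\varepsilon',\qquad \max_{t\le T}\mathcal E_t(f_T)\le C'\Lambda^2\varepsilon',$$

*where $C'$ depends only on $\tau$ and $\mu_0$.*

The first bound has the same order as the standard guarantee for training and keeping a separate encoder for every task.

## 5 Further Discussion on the Memory Budget $m$

### 5.1 Analysis of the trade-off

**Example 1.** Let $H^2\le T\le N$. With two checkpoints, the worst-task factor is $\Theta((\log\log T)^2)$. With $(\log T)^{1/A}\ge2$ checkpoints, where $A\ge1$, it is $\Theta(A^2)$. Hence a constant factor on every task requires $(\log T)^{\Omega(1)}$ checkpoints, and any fixed positive power of $\log T$ suffices. For $T\ge N$ and two checkpoints, the factor stays at $\Theta((\log H)^2)$.

The next example shows what access to old tasks contributes.

**Example 2.** Remove all access to past tasks, and require $f_T\in\mathcal F$. Use the tasks of Appendix C.1 with $A=\theta=1$ and $z=0$, and index $\mathcal F$ by pairs $(i,b)\in[N/2]\times\{0,1\}$. For a bit string $(b_i)$, let the first column vanish exactly on the pairs $(i,b_i)$. Let the second vanish exactly on $(i^*,0)$ and $(i^*,1)$.

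The encoder $(i^*,b_{i^*})$ has zero excess loss on both tasks. Every other encoder has excess loss at least $1/10$ on one of them. For small tolerances, a learner with a bounded forgetting factor therefore recovers $b_{i^*}$. This is the one-way indexing problem, which needs $\Omega(N)$ bits for success probability $2/3$ (Kremer et al., 1999). With distillation, $2\log_2N$ bits suffice.

### 5.2 Streams of unknown length

The factor for very long streams can be attained without randomness and without knowing $T$.

**Theorem 2.** *Let $m>1$ and $r=\lfloor\log_mH\rfloor+1$. There is a deterministic learner with $m$ checkpoints that, on every compatible sequence, outputs after each task $T$ an encoder $f_T\in\mathcal F$ with*

$$\mathcal E_t(f_T)\le81\kappa^2r^2\varepsilon_t\quad\text{for all }t\le T.$$

By Theorem 1(2), the order $r^2$ is optimal for $m\ge2$ and unbounded streams.

### 5.3 Coded Distillation

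We now describe the learner of Theorem 1(1). Set

$$\delta_t=2\sqrt{\varepsilon_t},\qquad k=3m/4,\qquad R=10^9\sqrt\kappa .$$

No attempt is made to optimize constants. The table $K_t$ determines three objects.

- The *graph* $G_t$ on $\mathcal F$ joins $f$ and $f'$ if $\min\{K_t(f,f'),K_t(f',f)\}\le\kappa\delta_t^2$.
- The *core* of $c\in\mathcal F$ is $B_t(c)=\{f:K_t(c,f)\le\kappa R^2\delta_t^2\}$.
- The *hash law* is a distribution over maps $b:\mathcal F\to\{0,1\}$, chosen by a fixed rule, such that

$$\Pr[b(f)\ne b(f')]\le10^{-9}\ \text{ on edges of }G_t,\qquad \Pr[b(f)\ne b(f')]\ge\tfrac13\ \text{ if }f'\notin B_t(f).\tag{1}$$

Appendix B shows that such a law exists.

Each task also has a random *depth* $r_t$. Let $r_0$ be a large absolute integer, and put

$$\bar r=r_0+\big\lceil\log_k\min\{H,\log_2(2+T/H)\}\big\rceil,\qquad \omega_t=\delta_t^2\Big/\sum_{j=1}^T\delta_j^2 .$$

Read independent uniform variables $\xi_t\in[0,1]$ from the tape. Let $r_t$ be the least integer $r\ge r_0$ with $\xi_t\le H4^r\omega_t$, or $\bar r$ if that is smaller. Tasks of small depth are remembered more accurately and may cost more memory.

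The learner maintains a distribution $w$ on $\mathcal F$, initially uniform and renormalized after every change. It also maintains a transcript of answers. Each answer has a *code probability*, and $Q$ denotes the product of the code probabilities in the transcript.

**Algorithm 1: Coded Distillation.** For $t=1,\dots,T$:

1. Recover the transcript from the stored state, and replay it to recover $w$. Train the teacher $g_t$.
2. Repeat the applicable step below until the task ends.
   - *Hash step*, if $w(B_t(c))<1/2$ for every $c$. Draw a fresh hash $b$ using the tape. If either side of $b$ has mass below $1/24$, do nothing. Otherwise record $b(g_t)$, with code probability equal to the mass of the side containing $g_t$. Multiply $w$ by $10^{-4}$ on the other side.
   - *Shell step*, otherwise. Take the first $c$ with $w(B_t(c))\ge1/2$. Let $h(f)$ be the distance in $G_t$ from $f$ to $B_t(c)$, possibly infinite. Put $U_i=\{f:h(f)>2i\}$ and $u_i=w(U_i)$. Take the least $i\in\{0,\dots,r_t-1\}$ with $u_{i+1}\ge u_i^k$, or $i=r_t$ if there is none. Let $p=u_i^k$ if $u_i\ge N^{-2}$, and $p=0$ otherwise.
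     - If $h(g_t)>2i+1$, record *outside* with code probability $p$, and restrict $w$ to $U_i$.
     - Otherwise record *inside* with code probability $1-p$, restrict $w$ to $\mathcal F\setminus U_{i+1}$, and end the task.
3. List all possible transcripts that end with the completion of task $t$ and have $Q\ge N^{-m}$. Store the position of the actual transcript in this list.

At the end, output any $f_T$ with $w(f_T)>0$. If $Q$ ever falls below $N^{-m}$, the run fails and continues arbitrarily.

Given the tape and the tables, the code probabilities of the possible answers at each step sum to one. No transcript in step 3 is a prefix of another, so their values of $Q$ sum to at most one. The list therefore has at most $N^m$ entries. It does not depend on the teachers, so it can be rebuilt during the next task. Hence Algorithm 1 is a learner with $m$ checkpoints.

## 6 Conclusion

With label-free access to old tasks, the memory of two checkpoints keeps the total excess contrastive loss within a constant factor of the tolerances. Protecting every task costs a factor $\Theta(\Lambda^2)$, and no training rule with the same memory can improve its order.

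These results are information-theoretic. Our learners enumerate the encoder class and are given the tolerances, and their memory count excludes the read-only unlabeled data. It remains open whether comparable factors can be reached with this memory and polynomially many calls to a training oracle.

# Appendix

## A Proof of Lemma 1

Let $\bar P_t$ be the average of $P_t$ and its image under the exchange of $x^+$ and $x^-$. Put $\eta_t=\frac12\,dP_t/d\bar P_t\in[0,1]$. The exchange sends $\eta_t$ to $1-\eta_t$ and $q_f$ to $1-q_f$. Therefore

$$L_{\rm con}(f;\mathcal D_t)=\mathbb E_{\bar P_t}\big[-\eta_t\log q_f-(1-\eta_t)\log(1-q_f)\big].$$

The same formula holds for every $q$ in the definition of $L^*_t$, so the infimum is attained at $\eta_t$. The integrand of $L_{\rm dis}$ is invariant under the exchange. Writing $\mathrm{kl}$ for the relative entropy between Bernoulli laws, we obtain

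$$\mathcal E_t(f)=\mathbb E_{\bar P_t}\mathrm{kl}(\eta_t\|q_f),\qquad K_t(g,f)=\mathbb E_{\bar P_t}\mathrm{kl}(q_g\|q_f).\tag{2}$$

We use the following inequality of Birgé and Massart (1998). If probability vectors $p,q$ satisfy $p_i\le Vq_i$ for all $i$, then

$$\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\mathrm{KL}(p\|q)\le(2+\log V)\sum_i(\sqrt{p_i}-\sqrt{q_i})^2.\tag{3}$$

Both $q_f$ and $1-q_f$ are at least $1/(1+e^{2/\tau})$, so (3) applies pointwise in (2) with $2+\log V=\kappa$. It remains to take

$$\phi_t(f)=\big(\sqrt{q_f},\sqrt{1-q_f}\big),\qquad \phi_t^*=\big(\sqrt{\eta_t},\sqrt{1-\eta_t}\big)$$

in $L^2(\bar P_t;\mathbb R^2)$. ∎

## B Proof of the Upper Bound in Theorem 1

We prove a geometric statement that will also apply to empirical tables.

**Lemma 2.** *For each $t$, let $d_t$ be a pseudometric on $\mathcal F$ induced by a map into a Hilbert space, and let $K_t$ satisfy $d_t^2\le K_t\le\kappa d_t^2$. Suppose that $d_t(g_t,f^*)\le\delta_t$ for all $t$, where the $\delta_t>0$ are known. Assume that all these objects are independent of the tape. With probability at least $1-3N^{-1/24}$, Algorithm 1 does not fail, and*

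$$\sum_td_t(f_T,f^*)^2\le C\kappa^2\sum_t\delta_t^2,\qquad d_t(f_T,f^*)\le C\kappa\Lambda\delta_t\quad\text{for all }t.$$

Theorem 1(1) follows from this lemma. Indeed, Lemma 1 gives $d_t(g_t,f^*)\le2\sqrt{\varepsilon_t}=\delta_t$ and

$$\mathcal E_t(f_T)\le\kappa\big(\sqrt{\varepsilon_t}+d_t(f_T,f^*)\big)^2.\tag{4}$$

*Proof of Lemma 2.* The comparison between $K_t$ and $d_t$ has the following consequences.

- The teacher $g_t$ equals $f^*$ or is adjacent to it in $G_t$.
- Every edge has $d_t$-length at most $\sqrt\kappa\,\delta_t$.
- Points of $B_t(c)$ are within $\sqrt\kappa R\delta_t$ of $c$.
- Points outside $B_t(c)$ are farther than $R\delta_t$ from $c$.

**Step 1: the hash law exists.** Realize $d_t$ by a map $\phi:\mathcal F\to\mathbb R^N$. For a standard Gaussian vector $X$ and an independent uniform $U\in[0,1]$, put

$$b(f)=\big\lfloor\langle X,\phi(f)\rangle/(R\delta_t)+U\big\rfloor\bmod2 .$$

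Two points at distance $sR\delta_t$ are separated with probability $\mathbb E\,\mathrm{dist}(sX_1,2\mathbb Z)$. This is at most $s$. For $s\ge1$, the Fourier series of the triangle wave shows that it equals

$$\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2j^2s^2/2}}{j^2}\ \ge\ \frac{1-e^{-\pi^2/2}}2>\frac13 .$$

Thus (1) can be satisfied. Its conditions involve only $K_t$ and known constants, so the learner can choose a hash law without knowing $d_t$.

**Step 2: shell steps.** We have $|h(g_t)-h(f^*)|\le1$, unless both values are infinite. Hence *outside* implies $f^*\in U_i$, and *inside* implies $f^*\notin U_{i+1}$. No step removes $f^*$ from the support of $w$.

Define $\gamma(r)=2^{-k^r}$ if $k^r\le2H$, and $\gamma(r)=0$ otherwise. In every shell step,

$$1-p\ \ge\ (1-\gamma(r_t))(1-u_{i+1}).\tag{5}$$

If $i<r_t$, this holds because $p\le u_i^k\le u_{i+1}$. If $i=r_t$, then $u_0\le1/2$ and the choice of $i$ give $u_i\le2^{-k^{r_t}}$. When $k^{r_t}\le2H$, it follows that $p\le\gamma(r_t)$. When $k^{r_t}>2H$, we have $u_i<N^{-2}$ and $p=0$.

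**Step 3: the accumulated slack.** For $r<\bar r$ we have $\Pr[r_t=r]\le H4^r\omega_t$. Take $r_0\ge2$, so that $k^{r_0}>2$.

If the minimum defining $\bar r$ is $H$, then $\gamma(\bar r)=0$. Otherwise

$$T\gamma(\bar r)\le T(2+T/H)^{-k^{r_0}}\le2H\,2^{-k^{r_0}}.$$

Since $k\ge3/2$, a sufficiently large absolute $r_0$ ensures

$$\sum_t\mathbb E\,\gamma(r_t)\le H\sum_{r\ge r_0}4^r2^{-k^r}+2H\,2^{-k^{r_0}}\le H/100 .$$

The depths are independent, and $(1-\gamma)^{-1}\le1+2\gamma$ for $\gamma\le1/2$. Hence $\mathbb E\prod_t(1-\gamma(r_t))^{-1}\le e^{H/50}\le N^{1/24}$. By Markov's inequality, except with probability $N^{-1/24}$,

$$\prod_{t=1}^T(1-\gamma(r_t))\ge N^{-1/12}.\tag{6}$$

**Step 4: the transcript fits in memory.** Condition on depths satisfying (6), and consider

$$\Phi=\frac{Q^{-1/k}}{w(f^*)}\prod_{t\text{ completed}}(1-\gamma(r_t)).$$

Initially $\Phi=N$. Stop the process when $\Phi$ first exceeds $N^{13/12}$. Before that time, $Q^{-1/k}/w(f^*)\le N^{7/6}$, and so

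$$w(f^*)\ge N^{-7/6},\qquad Q\ge N^{-7k/6}\ge N^{-m}.\tag{7}$$

We check that the stopped process is a supermartingale.

After an *outside* answer, the value of $u_i$ that was used satisfies $u_i\ge N^{-7/6}>N^{-2}$, by (7) and $f^*\in U_i$. Thus $p=u_i^k$. Both $Q^{-1/k}$ and $w(f^*)$ are multiplied by $1/u_i$, and $\Phi$ is unchanged.

After an *inside* answer, $\Phi$ is multiplied by $(1-p)^{-1/k}(1-u_{i+1})(1-\gamma(r_t))$. This is at most one by (5).

In a hash step, independent $f,f'\sim w$ satisfy $f'\notin B_t(f)$ with probability more than $1/2$. By (1), the mass $v$ of $b^{-1}(0)$ satisfies $\mathbb E[2v(1-v)]\ge1/6$. Call the hash *balanced* if $v\in[1/24,23/24]$. We always have $2v(1-v)\le1/2$, and $2v(1-v)\le1/12$ for an unbalanced hash. The hash is therefore balanced with probability at least $1/6$.

For a balanced hash, let $p$ be the mass of the side containing $g_t$. If $f^*$ is on that side, $\Phi$ is multiplied by

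$$p^{-1/k}\big(p+10^{-4}(1-p)\big)\le(23/24)^{1/3}+24\cdot10^{-4}<0.99 .$$

If $f^*$ is on the other side, the factor is at most $24\cdot10^4$. The hash separates $g_t$ from $f^*$ with probability at most $10^{-9}$. The expected factor in a hash step is thus at most

$$1-\tfrac1{600}+24\cdot10^{-5}<0.999 .$$

The stopped process also terminates almost surely. If $Z$ counts hash steps, then $0.999^{-Z}\Phi$ is a nonnegative supermartingale, while $\Phi\ge N^{-1/12}$. So $Z$ is almost surely finite. Between hash steps, $w(f^*)$ never decreases and each *outside* answer at least doubles it. There are at most $T$ *inside* answers.

By the maximal inequality for nonnegative supermartingales, $\Phi$ exceeds $N^{13/12}$ with probability at most $N^{-1/12}$. Otherwise (7) holds throughout, and the run completes without failure.

**Step 5: the worst task.** Both $f_T$ and $f^*$ survive the *inside* answer that ends task $t$. Both are therefore within $2r_t+2$ edges of the same core. Consequently

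$$d_t(f_T,f^*)\le D(r_t)\,\delta_t,\qquad D(r):=2\sqrt\kappa\,(R+2r+2).\tag{8}$$

Since $\log k\ge\frac12\log m$, we have $r_t\le\bar r\le C\Lambda$. This proves the second bound.

**Step 6: the sum over tasks.** For $f\in\mathcal F$ and $r\ge r_0$, let

$$I(f,r)=\{t:d_t(f,f^*)>D(r)\delta_t\},\qquad \omega(f,r)=\sum_{t\in I(f,r)}\omega_t .$$

These do not depend on the tape. We have $\Pr[r_t>r]\le\exp(-H4^r\omega_t)$. So if $\omega(f,r)>2^{-r}$, the probability that $r_t>r$ for all $t\in I(f,r)$ is at most $e^{-H2^r}$. Summing over $f$ and $r\ge r_0$ gives at most $1/N$.

By (8), every $t\in I(f_T,r)$ has $r_t>r$. Outside the event just bounded, it follows that $\omega(f_T,r)\le2^{-r}$ for all $r\ge r_0$. Hence

$$\sum_t\omega_t\frac{d_t(f_T,f^*)^2}{\delta_t^2}\le D(r_0)^2+\sum_{r\ge r_0}2^{-r}D(r+1)^2\le C\kappa^2 .$$

This is the first bound. The three exceptional events have total probability at most $3N^{-1/24}$. ∎

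## C Proof of the Lower Bound in Theorem 1

### C.1 The tasks

Fix an integer $A\ge1$ and $0<\theta\le1/A$. An input is a pair $(a,y)$, where $a\in\{0,\dots,A\}^N$ is called a *column* and $y\in\{\pm1\}$. For $j\in[N]$, define

$$f^{(j)}(a,y)=\Big(\sqrt{1-\tau\theta a(j)},\ \ y\sqrt{\tau\theta a(j)}\Big).$$

The task $(a,z)$, with $z\in\{0,\dots,A\}$, has two equally likely classes $c=\pm1$. Class $c$ gives the input $(a,y)$ probability $\frac12\big(1+cy\sqrt{\tanh\theta z}\big)$.

The input marginal is uniform on the two points $(a,\pm1)$. In a triple with signs $(y,y^+,y^-)$, we have $\Pr[y^+=y\mid y]=\sigma(2\theta z)$, while $y^-$ is independent and uniform.

For any unit-norm encoder $f$, in any dimension, define $b_f(a)\ge0$ by

$$2\theta\, b_f(a)=\big(1-f(a,1)^\top f(a,-1)\big)/\tau .$$

In particular $b_{f^{(j)}}(a)=a(j)$. If $y^+=y^-$, which has probability $1/2$, then $q_f=\eta=1/2$. Otherwise $q_f=\sigma(2\theta b_f(a)\,yy^+)$ and $\eta=\sigma(2\theta z\,yy^+)$. This has two consequences.

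First, **all distillation losses are independent of $z$**, because their integrand is unchanged when both logits change sign. The label-free information about a past task is therefore a function of its column.

Second, (2) gives $\mathcal E(f)=\frac12\mathrm{kl}\big(\sigma(2\theta z)\,\|\,\sigma(2\theta b_f(a))\big)$. Replacing $b_f(a)$ by $\bar b_f(a)=\min\{b_f(a),A\}$ cannot increase this quantity. In terms of logits, $\mathrm{kl}$ is the Bregman divergence of $\log(1+e^v)$, whose second derivative lies in $[1/10,1/4]$ on $[0,2]$. Hence

$$\mathcal E(f)\ge\frac{\theta^2}{10}\big(z-\bar b_f(a)\big)^2,\qquad \mathcal E(f^{(j)})\le\frac{\theta^2}4\big(z-a(j)\big)^2.\tag{9}$$

### C.2 A hypercontractive channel

Put $M=128m$, $\beta=4/M$, $p=1+\beta$, and $\zeta_i=M^{-M^i}$ for $i\ge0$. Define a law $\rho$ on $\{0,\dots,A\}$ by $\rho(i)=\zeta_i^2$ for $i\ge1$, with the remaining mass at $0$. Then $\rho(0)\ge3/4\ge\zeta_0^2$.

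The channel $W$ moves $i<A$ to $i+1$ with probability $\zeta_{i+1}/\rho(i)<1$, and otherwise leaves it unchanged. It always leaves $A$ unchanged. Let $\nu$ be its output law on input $\rho$. Then $\nu(0)\ge1/2$, and $\nu(i)\ge\zeta_i$ for $i\ge1$. Let

$$\Omega(z,z')=\sum_i\rho(i)W(z|i)W(z'|i)$$

be the law of two independent outputs from a common input.

**Lemma 3.** *Let $(z_1,z_1'),\dots,(z_t,z_t')$ be independent pairs, each with law $\Omega$ or $\nu\otimes\nu$. For every $E\subseteq\{0,\dots,A\}^t$,*

$$\Pr\big[(z_1,\dots,z_t)\in E,\ (z'_1,\dots,z'_t)\in E\big]\le\nu^{\otimes t}(E)^{2-2\beta}.$$

*Proof.* For a function $\varphi$, write $(W\varphi)(i)=\sum_zW(z|i)\varphi(z)$ and $\varphi_0=\varphi-\mathbb E_\nu\varphi$. The norm $\|\cdot\|_p$ refers to $\nu$. We have

$$W\varphi_0=\varphi_0(0)+\sum_{i=1}^A\big(\varphi_0(i)-\varphi_0(0)\big)W(i|\cdot).$$

The terms satisfy

$$|\varphi_0(i)-\varphi_0(0)|\le2\zeta_i^{-1/p}\|\varphi_0\|_p,\qquad \|W(i|\cdot)\|_{L^2(\rho)}^2\le\frac{\zeta_i^2}{\rho(i-1)}+\zeta_i^2\le\frac{2\zeta_i^2}{\zeta_{i-1}^2}.$$

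Since $1-1/p\ge2/M$, we have $\zeta_i^{1-1/p}\le\zeta_{i-1}^2$. The triangle inequality now gives

$$\sqrt{\mathrm{Var}_\rho(W\varphi_0)}\le3\|\varphi_0\|_p\sum_{i\ge0}\zeta_i\le\frac6M\|\varphi_0\|_p\le\sqrt\beta\,\|\varphi_0\|_p .$$

The inequality of Ricard and Xu (2016) states that, for $1<p\le2$,

$$(\mathbb E\varphi)^2+(p-1)\|\varphi-\mathbb E\varphi\|_p^2\le\|\varphi\|_p^2 .$$

Since $\|W\varphi\|_{L^2(\rho)}^2=(\mathbb E_\nu\varphi)^2+\mathrm{Var}_\rho(W\varphi_0)$, we get $\|W\varphi\|_{L^2(\rho)}\le\|\varphi\|_p$. By Cauchy–Schwarz, for all $\varphi,\psi\ge0$,

$$\mathbb E_\Omega[\varphi(z)\psi(z')]\le\|\varphi\|_p\|\psi\|_p .$$

The same inequality holds under $\nu\otimes\nu$. It extends to products by the usual induction (O'Donnell, 2014): apply it to the last coordinate with the others fixed, and then apply the induction hypothesis to the resulting $L^p$ norms. Taking both functions to be the indicator of $E$ gives the bound $\nu^{\otimes t}(E)^{2/p}$. Finally, $2/p\ge2-2\beta$. ∎

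### C.3 Bounded memory with public columns

Draw columns $a_1,\dots,a_T$ with independent entries of law $\rho$, and draw $J$ uniformly from $[N]$. Given these, draw $z_t\sim W(\cdot|a_t(J))$ independently.

**Lemma 4.** *Suppose that $T\le N^{1/32}$, that $T\zeta_A^2\ge3H$, and that $N$ exceeds an absolute constant. Consider a deterministic procedure with at most $N^m$ states at each time. Its state $s_t$ is a function of $(s_{t-1},z_t,a_1,\dots,a_t)$, and its guess $\hat J$ is a function of $(s_T,a_1,\dots,a_T)$. Then $\Pr[\hat J=J]\le1/20$.*

*Proof.* The hypotheses imply $\rho(i)\ge1/T$ for all $i$. They also imply $M^A\le H$, and hence $A,m\le H$.

**Truncation.** For fixed columns, let $S_t$ be the law of the state at time $t$ when the $z$'s are instead drawn independently from $\nu$. Since $\nu$ has full support, states with $S_t(s)=0$ are unreachable, and we ignore them.

For each $j$, define subprobability vectors $Y_t^j$ on states, starting from $Y_0^j=S_0$. Obtain $\tilde Y_t^j$ from $Y_{t-1}^j$ by one transition with $z_t\sim W(\cdot|a_t(j))$. Then set

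$$Y_t^j(s)=\tilde Y_t^j(s)\,\mathbf 1\big[\tilde Y_t^j(s)\le N^{1/8}S_t(s)\big].$$

Thus $Y_t^j$ is the law of the state given $J=j$, with some paths deleted. Put

$$\Gamma_t(s,s')=\frac1N\sum_jY_t^j(s)Y_t^j(s'),$$

and define $\tilde\Gamma_t\ge\Gamma_t$ in the same way from $\tilde Y_t^j$. All these quantities depend only on $a_1,\dots,a_t$.

**The next column is nearly independent of every pair of states.** We claim that, with probability $1-o(1)$ over the columns, all $t,s,s',i$ satisfy

$$\frac1N\sum_jY_{t-1}^j(s)Y_{t-1}^j(s')\,\mathbf 1[a_t(j)=i]\ \le\ \rho(i)\Big(\Gamma_{t-1}(s,s')+\frac{S_{t-1}(s)S_{t-1}(s')}T\Big).\tag{10}$$

Condition on $a_1,\dots,a_{t-1}$, and divide by $S_{t-1}(s)S_{t-1}(s')$. The left side becomes an average of $N$ independent variables in $[0,N^{1/4}]$. A violation requires it to exceed its mean by $\rho(i)/T\ge T^{-2}$. By Hoeffding's inequality, this has probability at most

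$$\exp(-2N^{1/2}T^{-4})\le\exp(-2N^{3/8}).$$

There are at most $T(A+1)N^{2m}\le2^{2H^2+2H}$ inequalities. A union bound proves the claim, with an error that tends to zero with $N$ uniformly in the other parameters. Fix columns satisfying (10).

**Two runs.** Let $\mathcal K_t$ be the Markov kernel on pairs of states that advances two runs using $(z_t,z_t')\sim\Omega$. Multiply (10) by $W(z|i)W(z'|i)$, and sum over $i$ and over all transitions into a given pair of states. This gives the entrywise bound

$$\tilde\Gamma_t\le\big(\Gamma_{t-1}+T^{-1}S_{t-1}\otimes S_{t-1}\big)\mathcal K_t .$$

By induction,

$$\tilde\Gamma_t\le\Pi_{0,t}+\frac1T\sum_{l=0}^{t-1}\Pi_{l,t},\qquad \Pi_{l,t}:=(S_l\otimes S_l)\,\mathcal K_{l+1}\cdots\mathcal K_t .$$

Here $\Pi_{l,t}$ is the joint law of two untruncated runs whose inputs have law $\nu\otimes\nu$ for $l$ steps and law $\Omega$ afterwards. Apply Lemma 3 to the set of input sequences that lead to $s$. It gives $\Pi_{l,t}(s,s)\le S_t(s)^{2-2\beta}$, and therefore

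$$\tilde\Gamma_t(s,s)\le2S_t(s)^{2-2\beta}.$$

**Little mass is deleted.** Averaged over $j$, the mass deleted at time $t$ is at most

$$\sum_s\frac{\tilde\Gamma_t(s,s)}{N^{1/8}S_t(s)}\le2N^{-1/8}\sum_sS_t(s)^{1-2\beta}\le2N^{-1/8}N^{2\beta m}=2N^{-1/16}.$$

The second inequality uses concavity and the bound on the number of states. The paths that are never deleted contribute at most

$$\frac1N\sum_sY_T^{\hat J(s)}(s)\le N^{-7/8}$$

to the success probability. In total, $\Pr[\hat J=J]\le2N^{-1/32}+N^{-7/8}+o(1)\le1/20$ for large $N$. ∎

### C.4 Choice of parameters

Let

$$T'=\min\{T,\lfloor N^{1/32}\rfloor\},\qquad A=\Big\lfloor\log_M\log_2\frac{T'}{3H}\Big\rfloor-1 .$$

Write $Z=\min\{H,\log_2(2+T/H)\}=m^{\Lambda-1}$. If $\Lambda_0$ is large, then $Z$ and $N$ are large, and

$$Z/64\le\log_2\frac{T'}{3H}\le Z .$$

Since $m\le M\le m^8$, it follows that $\Lambda/10+2\le A\le\Lambda$ for large $\Lambda_0$. Moreover,

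$$2M^A\log_2M\le M^{A+1}\le\log_2\frac{T'}{3H},$$

which gives $T'\zeta_A^2\ge3H$.

Set $\theta=2\sqrt\varepsilon\le1/A$. The sequence begins with $T-T'$ copies of the task with zero column and $z=0$. These tasks carry no information, and every $f^{(j)}$ has zero excess loss on them. It continues with $T'$ random tasks $(a_t,z_t)$ drawn as in Appendix C.3. Below, $t$ ranges over these random tasks. Since $|z_t-a_t(J)|\le1$, (9) shows that the sequence is compatible with tolerance $\varepsilon$, with $f^*=f^{(J)}$.

For $j\ne j'$, each column satisfies $|a_t(j)-a_t(j')|=A$ with probability $2\rho(0)\rho(A)\ge\zeta_A^2$. Except with probability $N^2e^{-3H}\le1/N$, every pair of indices is separated in this way by some column.

Suppose that all pairs are separated and that $\max_t\mathcal E_t(f_T)<(A-2)^2\varepsilon/10$. By (9), we have $|\bar b_{f_T}(a_t)-z_t|<A/2-1$, and so

$$|\bar b_{f_T}(a_t)-a_t(J)|<A/2\quad\text{for all }t .$$

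By separation, $J$ is the only index with this property. It can therefore be computed from $f_T$ and the columns.

Fix the learner's tape. By Appendix C.1, the learner followed by this computation is a procedure of the kind in Lemma 4. It finds $J$ with probability at most $1/20$. Averaging over the tape, we conclude that with probability at least $1-1/20-1/N\ge0.9$,

$$\max_t\mathcal E_t(f_T)\ge\frac{(A-2)^2\varepsilon}{10}\ge\frac{\Lambda^2\varepsilon}{1000}.\qquad∎$$

## D Proof of Corollary 1

In this proof, $C'$ may change between occurrences and depends only on $\tau$ and $\mu_0$.

**Teachers.** Let $g_t$ minimize the empirical contrastive loss on the $n$ labeled triples. We use the standard exponential moment argument (see Zhang, 2006). The symmetry in Appendix A gives

$$\mathbb E_{P_t}\sqrt{q_f/\eta_t}=1-\frac{e_t(f)^2}2,\qquad \mathbb E_{P_t}\frac{\eta_t}{q_{f^*}}=1+\mathbb E_{\bar P_t}\frac{(\eta_t-q_{f^*})^2}{q_{f^*}(1-q_{f^*})}\le1+C'\varepsilon .$$

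By Markov's inequality, each of the bounds

$$\sum\log\frac{\eta_t}{q_f}\ge n\,e_t(f)^2-2s,\qquad \sum\log\frac{\eta_t}{q_{f^*}}\le C'n\varepsilon+s$$

fails with probability at most $e^{-s}$, where the sums run over the sample. Take $s=\log(2N^2T)$, and apply a union bound over $f$ and $t$. With probability at least $1-1/N$, the minimality of $g_t$ gives $e_t(g_t)^2\le C'\varepsilon'$ for all $t$. Thus $d_t(g_t,f^*)^2\le C'\varepsilon'$.

**Unlabeled triples.** Define $d_t^\circ$ in the same way as $d_t$, using three independent inputs from the marginal of task $t$. We claim that $d_t$ and $d_t^\circ$ agree up to a factor $C'$.

For logits in $[-2/\tau,2/\tau]$, the pointwise distance defining $d_t$ is comparable to the difference of logits. Fix $f,g$. Let $\Delta(x,y)$ be $(f(x)^\top f(y)-g(x)^\top g(y))/\tau$ minus its mean over $y$ under the input marginal. Let $V$ be the mean of $\Delta^2$ for independent inputs. The difference of logits is $\Delta(x,x^+)-\Delta(x,x^-)$.

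Under both laws, $x^-$ is independent of $(x,x^+)$. The mean square of this difference is therefore $\mathbb E\,\Delta(x,x^+)^2+V$. For independent inputs, this equals $2V$. Under $P_t$ it lies in $[V,(1+1/\mu_0)V]$, because the law of $(x,x^+)$ has density at most $1/\mu_0$ with respect to the product of its marginals. This proves the claim.

**Empirical tables.** Divide each pool into $n$ triples. Let $\hat d_t^{\,2}$ be the empirical version of $(d_t^\circ)^2$, and let $\hat K_t(g,f)$ be the average of $\mathrm{kl}(q_g\|q_f)$ over these triples. Then $\hat d_t$ is induced by a map into a Hilbert space, and (3) gives $\hat d_t^{\,2}\le\hat K_t\le\kappa\hat d_t^{\,2}$.

The terms of $\hat d_t^{\,2}$ lie in $[0,2]$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$, all tasks and all pairs of encoders satisfy

$$\hat d_t^{\,2}\le2(d_t^\circ)^2+C\varepsilon',\qquad (d_t^\circ)^2\le2\hat d_t^{\,2}+C\varepsilon' .$$

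Condition on samples for which both events hold. Apply Lemma 2 to $\hat d_t$ and $\hat K_t$, with $\delta_t^2=C'\varepsilon'$. The comparisons above convert its conclusions into bounds on $d_t(f_T,f^*)$, and (4) completes the proof. ∎

## E Proof of Theorem 2

The following covering lemma is a form of the separator argument of Indyk (2001, 2002). Distances are measured in a fixed graph on $\mathcal F$.

**Lemma 5.** *Let $m>1$ and $r=\lfloor\log_mH\rfloor+1$. Every nonempty $V\subseteq\mathcal F$ has a family $\mathcal C$ of nonempty subsets, each of diameter at most $4r$, with two properties. Every nonempty subset of $V$ of diameter at most $2$ lies in a member of $\mathcal C$, and $\sum_{V'\in\mathcal C}|V'|^m\le|V|^m$.*

*Proof.* We use induction on $|V|$. If $V$ has diameter at most $4r$, take $\mathcal C=\{V\}$.

Otherwise two points of $V$ have disjoint balls of radius $2r$. One of these balls, with center $f$, contains at most half of $V$. Let $v_i$ be the fraction of $V$ within distance $2i$ of $f$. If $v_{i+1}^m>v_i$ for all $i<r$, then

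$$1/N\le v_0<v_r^{\,m^r}\le2^{-m^r}<1/N,$$

a contradiction. Choose $i<r$ with $v_{i+1}^m\le v_i$.

Let $V'$ consist of the points of $V$ within distance $2i+2$ of $f$. Let $V''$ consist of those at distance greater than $2i$. Both are nonempty proper subsets of $V$. Every subset of $V$ of diameter at most $2$ lies in one of them, and

$$|V'|^m+|V''|^m=\big(v_{i+1}^m+(1-v_i)^m\big)|V|^m\le|V|^m .$$

Take the union of the families for $V'$ and $V''$. ∎

The learner starts with $V_0=\mathcal F$. At task $t$, it applies Lemma 5 to $V_{t-1}$ in the graph $G_t$, making all choices by a fixed rule. The points of $V_{t-1}$ equal or adjacent to $g_t$ form a set of diameter at most $2$, which contains $f^*$ by induction. The learner takes $V_t$ to be a member of the family containing this set.

Given the tables, the possible histories $(V_1,\dots,V_t)$ form one level of a tree. By Lemma 5, the sum of $|V_t|^m$ over that level is at most $N^m$. Each $V_t$ is nonempty, so there are at most $N^m$ histories. The learner stores the position of its history among them, and rebuilds the tree from the tables when needed.

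After task $T$, it outputs any $f_T\in V_T$. For every $t\le T$, both $f_T$ and $f^*$ lie in $V_t$. Therefore

$$d_t(f_T,f^*)\le4r\sqrt\kappa\,\delta_t=8r\sqrt{\kappa\varepsilon_t}.$$

By (4), $\mathcal E_t(f_T)\le\kappa(1+8r\sqrt\kappa)^2\varepsilon_t\le81\kappa^2r^2\varepsilon_t$. ∎
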